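\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newcommand{\Aut}{\operatorname{Aut}}
\newcommand{\Alt}{\operatorname{Alt}}
\newcommand{\Sym}{\operatorname{Sym}}
\begin{document}

\title{Boolean Functions of Fourier Degree $d$ Have Canonical Forms in Time $d^{O(d)}$, with Applications to Expressivity in GNNs}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Subpopulation Boolean Isomorphism (SBI) judges a Graph Neural Network (GNN) by whether it separates Boolean functions that differ by more than a renaming of nodes. We study how the difficulty of this task depends on the Fourier degree $d$. A function of degree $d$ can depend on $\Theta(2^d)$ nodes, and the best earlier bound for testing isomorphism, obtained through graph isomorphism, is $2^{o(d^2)}$. We compute a canonical form and the automorphism group in deterministic time $2^{O(d\log d)}$. The exponent is optimal up to the factor $\log d$. The algorithm rests on a sharp bound on the symmetry of low-degree functions, which implies that an alternating group occurring in the automorphism group has degree $O(d)$. In contrast, the Weisfeiler-Leman dimension of these functions is $\Theta(2^d)$. So the $k$-WL test, which bounds the power of $k$-GNNs, solves SBI up to degree $\log_2k\pm O(1)$ and no further.
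\end{abstract}

\section{Introduction}
The expressive power of GNNs is usually compared with graph isomorphism, by way of the Weisfeiler-Leman (WL) hierarchy \cite{morris,xu}. A fairness problem comes with a second object: the family of node sets on which fairness is required. Pal \cite{pal} proposed to encode this family as a Boolean function and to take isomorphism of such functions, called SBI, as the benchmark. Since unrestricted functions are intractable, he graded them by Fourier degree, influence and circuit class. This raises a basic question. \emph{What does it cost to tell functions of degree $d$ apart, and can the WL hierarchy do it?}

The question is not settled in \cite{pal}. That paper asserts that degree two already matches graph isomorphism, but a Boolean function of degree two depends on at most four variables \cite{ns}. In general a function of degree $d$ has a description of size $2^{O(d)}$ and up to $\Theta(2^d)$ relevant variables \cite{ns,chs}. Trying all renamings therefore takes doubly exponential time.

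In this work we show that factorial time in the \emph{degree} suffices. Theorem~\ref{thm:main} gives a canonical form in time $d^{O(d)}$. In particular, functions of degree $O(\log N)$, which include all decision trees of depth $O(\log N)$, are canonized in time $N^{O(\log\log N)}$. Table~\ref{tab} compares this with earlier methods. Time $2^{\Omega(d)}$ is necessary, because there are at least $2^{2^d}/d!$ isomorphism classes on $d$ variables.

The reason behind the algorithm is structural. A symmetric choice among $m$ alternatives uses up degree $\Omega(m)$, and these expenses accumulate when choices are nested. Theorem~\ref{thm:cheap} makes this precise for an arbitrary group of automorphisms. Refinement algorithms cannot exploit this structure: by Theorem~\ref{thm:wl}, WL needs dimension $\Theta(2^d)$.

\begin{table}[t]
\centering
\begin{tabular}{lcc}
\toprule
Method & Time at degree $d$ & Canonical form\\
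\midrule
Truth tables \cite{luks99,sw} & $2^{O(2^d)}$ & yes\\
Graph canonization \cite{babai19} & $2^{d^{O(1)}}$ & yes\\
Graph isomorphism \cite{babai16,helfgott} & $2^{O(d^3)}$ & --\\
Graph isomorphism \cite{newgi} & $2^{o(d^2)}$ & --\\
\textbf{Theorem~\ref{thm:main}} & $2^{O(d\log d)}$ & yes\\
\bottomrule
\end{tabular}
\caption{Bounds for SBI. The graph algorithms are run on the incidence graph of variables and monomials.}
\label{tab}
\end{table}

\section{Related Work and Background}
\subsection{Expressive Power of GNNs}
Message-passing GNNs are bounded by $1$-WL, and $k$-GNNs by $k$-WL \cite{morris,xu}. Cai, F\"urer and Immerman \cite{cfi} showed that graphs can require linear dimension. Our lower bound places their construction behind an addressing function and uses the game argument of \cite{dr}.

\subsection{Isomorphism of Boolean Functions}
Luks \cite{luks99} tests isomorphism of functions of $n$ variables in time $2^{O(n)}$, and Schweitzer and Wiebking \cite{sw} compute canonical forms in the same time. Arvind et al.\ \cite{akkrv} study decision trees in terms of size and rank, and find graph isomorphism to be reducible to the case of rank two. For permutation groups whose composition factors embed in $\Sym(q)$, there are isomorphism tests with exponent $(\log q)^{O(1)}$ \cite{gns,neuen}. Those papers do not give canonical forms or consider Fourier degree.

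We borrow several techniques from this literature. Lemma~\ref{lem:tools} combines the recursion of \cite{luks82,bl} with the dynamic program of \cite{luks99,sw}. Lemma~\ref{lem:agg} is a simple case of the canonization of sets of cosets \cite{sw,wiebking}. Lemma~\ref{lem:tree} is a variant of a theorem in \cite{gns}. The test sets in Lemma~\ref{lem:tame} are modeled on Babai's local certificates \cite{babai16}.

\subsection{Symmetry and Fourier Degree}
Nonconstant symmetric functions have nearly full degree \cite{vzgr}. Lower bounds for transitive functions are obtained by translating a minimal sensitive set \cite{syz}, as we do in Lemma~\ref{lem:small}. Querying a hitting set of the top monomials is an idea of Nisan and Smolensky (see \cite{bdw}). We need to handle groups with many orbits and many nested alternating factors, which these results do not cover.

\section{Preliminaries}
A subpopulation function on a node set $V$ is a map $f:\{0,1\}^V\to\{0,1\}$. We call the nodes \emph{variables} and identify inputs with subsets of $V$. Write $f=\sum_Sc_S\prod_{v\in S}x_v$. A \emph{monomial} is a set $S$ with $c_S\ne0$, and the Fourier degree is the largest size of a monomial. A variable is \emph{relevant} if it lies in a monomial. Two functions are \emph{isomorphic} if a bijection of variables carries one to the other. We let $\Aut(f)$ be the group of permutations of the relevant variables that preserve $f$.

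Throughout, $d\ge2$, all Boolean functions have degree at most $d$, and implied constants are absolute. We use four standard facts.
\begin{enumerate}
\item[(B1)] There are at most $M=8^d$ monomials and at most $M$ relevant variables. Indeed, the $c_S$ are integers, so the Fourier coefficients are multiples of $2^{-d}$, and by Parseval at most $4^d$ of them are nonzero.
\item[(B2)] At most $2d^2$ nonempty monomials are pairwise disjoint. Each contains a set $R$ with $f(R)\neq f(\emptyset)$, and block sensitivity is at most $2d^2$ \cite{ns}.
\item[(B3)] A nonzero real function of degree at most $\delta$ on a cube is nonzero somewhere within Hamming distance $\delta$ of any given point.
\item[(B4)] A symmetric Boolean function of degree at most $d$ in at least $2d$ variables is constant, since its univariate polynomial takes some value $d+1$ times.
\end{enumerate}

For a permutation group $G$ we write $G_S$ and $G_{(S)}$ for the setwise and pointwise stabilizers of $S$. A \emph{section} is a quotient of a subgroup. A \emph{Cameron group} is a primitive group $G$ with $\Alt(m)^j\le G\le\Sym(m)\wr\Sym(j)$, acting on $j$-tuples of $\ell$-subsets of $[m]$, where $m\geq5$ and $1\le\ell<m/2$. Its degree $b$ is at least $m^j$. Every nontrivial normal subgroup contains the socle $\Alt(m)^j$. The socle has index at most $2^jj!$, which is $b^{O(\log d)}$ when $b\le M$. Cameron groups can be recognized, and their coordinates found, in polynomial time \cite{bls,babai16}.

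We also use the following results, some of which depend on the classification of finite simple groups.
\begin{enumerate}
\item[(G1)] A primitive group of degree $b$ whose composition factors embed in $\Sym(q)$ has order $b^{O(\log q)}$ or is a Cameron group \cite[Sec.~3]{gns}.
\item[(G2)] Let $G\le\Sym(n)$ and let $\varphi:G\to\Alt(X)$ be onto, with $|X|>\max\{8,2+\log_2n\}$. Then $\varphi(G_y)\ne\Alt(X)$ for some point $y$. This is contained in the Unaffected Stabilizers Theorem \cite{babai16}.
\item[(G3)] If $|X|=m\ge12$, a subgroup of $\Alt(X)$ of index less than $2^{m/4}$ contains $\Alt(X')$ for some $X'$ with $|X'|>3m/4$ \cite[Thm.~5.2A]{dm}.
\item[(G4)] Strings of length $n$ can be canonized with respect to any given permutation group in time $\exp((\log n)^{O(1)})$ \cite{babai19}.
\end{enumerate}

\section{Expressivity of GNNs at Fourier Degree $d$}
We first locate degree $d$ in the WL hierarchy.

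\begin{definition}
The \emph{incidence graph} of $f$ joins each variable to the monomials containing it, and colors each monomial by its coefficient. Let $k(d)$ be the least $k$ for which $k$-WL distinguishes the incidence graphs of all non-isomorphic functions of degree at most $d$.
\end{definition}

\begin{theorem}\label{thm:wl}
$k(d)=\Theta(2^d)$.
\end{theorem}
\begin{proof}
Equivalence under $k$-WL is characterized by the bijective game with $k+1$ pebbles \cite{cfi,hella}. There are $O(2^d)$ relevant variables \cite{chs}. Spoiler can pebble them all and expose a wrong coefficient with two more pebbles. This gives the upper bound.

For the lower bound let $r=d-7$ be large. Take a simple connected cubic graph on $\{0,1\}^r$ of treewidth $\Omega(2^r)$. Give each edge $\epsilon$ two variables $x_{\epsilon,0},x_{\epsilon,1}$. For a vertex $w$ and a bit $b$, let $\gamma_w^b(x)=1$ if exactly one variable of each edge at $w$ is set and the three selected indices sum to $b$ modulo $2$. Let $\rho$ be the indicator of the strings $1^i0^{r-i}$, $0\le i\le r$. For $\beta:\{0,1\}^r\to\mathbb F_2$ put
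\[
f_\beta(z,y,x)=z\rho(y)+(1-z)\sum_w\mathbf 1[y=w]\,\gamma_w^{\beta(w)}(x).
\]
This function has degree at most $d$. We compare $f_0$ with $f_\beta$, where $\beta$ is the indicator of one vertex.

Only $z$ leaves at most $r$ relevant variables when set to $1$. An isomorphism therefore fixes $z$, preserves $\rho$, and so fixes each $y_i$. It then preserves the variables at each vertex, and hence the pair of each edge. Exchanging the variables of a pair changes $\beta$ at two vertices. So $\sum_w\beta(w)$ is invariant and $f_0\not\cong f_\beta$.

Every monomial of $\gamma_w^b$ involves all three edges at $w$. The incidence graph thus has one part per edge (its two variables), one part per vertex (its monomials), and a part not involving $x$. Treat a pebble in a vertex part as a cop on that vertex, and a pebble in an edge part as cops on both ends. A robber evades $\Omega(2^r)$ cops \cite{st}. Duplicator maintains a set of exchanged pairs which gives an isomorphism outside the part of the robber's vertex. For each part, she determines how the robber would move if that part were pebbled next. She exchanges the pairs along his path and maps the part accordingly. These maps together form a bijection. The path avoids the cops already placed, so earlier pebbles are respected. Hence she wins against $\Omega(2^d)$ pebbles.
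\end{proof}

\section{Symmetries of Low-Degree Functions}
The next definition measures how much branching Luks's recursion needs in a given group.

\begin{definition}
Let $H$ be a permutation group. In each orbit choose a maximal chain of blocks $B_0\supset\dots\supset B_r$, from the orbit down to a singleton. The translates of these blocks form a \emph{maximal forest}. The \emph{level group} at $B_i$ is the primitive group that $H_{B_i}$ induces on the children of $B_i$. Let $K_i\le H$ fix every child of each of $B_0,\dots,B_{i-1}$. The \emph{cost} of the forest is the maximum of $|H:K_r|$ over the orbits. We call $H$ \emph{$\kappa$-cheap} if every maximal forest of every subgroup of $H$ has cost at most $\kappa$.
\end{definition}

Cheapness depends only on the actions on the separate orbits. On each orbit, $H$ embeds in the iterated wreath product of its level groups. So every simple section of $H$ is a section of a level group.

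\begin{theorem}\label{thm:cheap}
The group $\Aut(f)$ is $d^{O(d)}$-cheap. If $\Alt(m)$ is a section of $\Aut(f)$, then $m=O(d)$.
\end{theorem}

The parity of $d$ variables shows that both bounds are sharp. We first treat direct products of alternating groups and then reduce the general case to them. Fix $q=Cd^8$ for a sufficiently large constant $C$. Let $t$ be the least integer above $\max\{8,2+\log_2q\}$.

\subsection{Small Orbits and Product Actions}
\begin{lemma}\label{lem:small}
Let a group $\Gamma$ of permutations of variables preserve $f$. Every monomial $S$ can be ordered so that each of its variables has an orbit of size at most $q$ under the pointwise stabilizer of its predecessors.
\end{lemma}
\begin{proof}
Let $S\neq\emptyset$. By (B2), the union $U$ of a maximal disjoint family of translates of $S$ has size at most $2d^3$, and it meets every translate. For uniformly random $\gamma\in\Gamma$,
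\[
1\le\mathbb E\,|\gamma S\cap U|\le\sum_{u\in S}\frac{|U|}{|\Gamma u|}.
\]
So some $u\in S$ has an orbit of size at most $2d^4$. List it first. The set $S-u$ is a monomial of one of the two restrictions of $f$ at $u$, and $\Gamma_u$ preserves both. Continue by induction.
\end{proof}

The translates of the prefixes of this ordering form a rooted tree, which we call the \emph{tree of $S$}. Each node has at most $q$ children. Since $\Aut(f)$ acts faithfully on the union of these trees, its simple sections are sections of $\Sym(q)$, and therefore embed in $\Sym(q)$. Thus (G1) applies to the level groups of all its subgroups.

The following lemma is the main step. Its proof restricts one small orbit at a time, and destroys symmetry only in proportion to the drop in degree.

\begin{lemma}\label{lem:product}
Let $A=\prod_{i=1}^h\Alt(X_i)$, with all $|X_i|\ge3$, act on the variables of $g$ and preserve $g$. Suppose that each orbit has the form $\prod_{i\in I}X_i$ for some $I\subseteq[h]$, and that $I=[h]$ for some relevant variable $v$. Then $\prod_i|X_i|!\le q^{6d}$.
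\end{lemma}
\begin{proof}
Write $v=(a_1,\dots,a_h)$. We repeatedly restrict $g$ and shrink the sets $X_i$. Throughout, $a_i\in X_i$, no $X_i$ has size two, $v$ is relevant, and $\prod\Alt(X_i)$ preserves $g$. The orbits of the smaller group again have product form. Let $e$ be the largest size of a monomial containing $v$.

Suppose $\prod|X_i|>q$. Lemma~\ref{lem:small} gives an orbit $Q=\prod_{i\in I}X_i$ of size at most $q$, so $v\notin Q$. Expand $g$ in the variables outside $Q$, with coefficients $c_R$ that are polynomials in the variables of $Q$. Take a largest $R\ni v$ with $c_R\neq0$, and put $\delta=e-|R|$. Then $\deg c_R\le\delta$. By (B3), $c_R(P)\ne0$ for some $P\subseteq Q$ with $|P|\le\delta$.

For $i\in I$, obtain $Y_i$ from $X_i$ by deleting $a_i$ and the $i$th coordinates of the members of $P$. Given sets $Z_i\subseteq Y_i$, let $P(Z)$ consist of those $u\in Q$ that become members of $P$ when each coordinate $u_i\in Z_i$ is replaced by $a_i$. The indicator of $u\in P(Z)$ is a constant times $\prod_{i:u_i\in Y_i}\mathbf 1[u_i\in Z_i]$. Hence $c_R(P(Z))$ has degree at most $\delta$ in each $Z_i$ separately. It is nonzero when all $Z_i$ are empty. Applying (B3) to each $i$ in turn, we find $Z$ with
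\[
c_R(P(Z))\neq0,\qquad |Y_i\setminus Z_i|\le\delta\quad(i\in I).
\]
Fix the variables of $Q$ to the input $P(Z)$. For $i\in I$ replace $X_i$ by $Z_i+a_i$, or by $\{a_i\}$ if that set has size two. The smaller group preserves $P(Z)$, and $e$ drops by exactly $\delta$. Each $X_i$ with $i\in I$ loses at most $3\delta$ points. So $\prod|X_i|!$ drops by a factor of at most $|Q|^{3\delta}\le q^{3\delta}$.

Every step removes variables, so we reach $\prod|X_i|\le q$ after a total loss of at most $q^{3d}$. It now suffices to show that $|X_i|\le3d$ for each $i$.

Let $S$ be a monomial that is minimal among those containing $v$. Then $g(S)\ne g(S-v)$. Obtain $Y$ from $X_i$ by deleting the $i$th coordinates, other than $a_i$, of the members of $S$. For $T\in\{S,S-v\}$ and $Z\subseteq Y$, replace each member of $T$ having $i$th coordinate $a_i$ by its copies with $i$th coordinate in $Z$. Let $F_T(Z)$ be the value of $g$ on the resulting set. If $|X_i|>3d$, then $|Y|>2d$ and $F_T$ is a symmetric Boolean function of degree at most $d$. By (B4) it is constant. But $F_S$ and $F_{S-v}$ agree at $\emptyset$ and differ at $\{a_i\}$, a contradiction.
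\end{proof}

\subsection{Finding a Product Inside a Group}
Given $\varphi:G\to\Alt(X)$ onto, call a point $y$ \emph{unaffected} if $\varphi(G_y)=\Alt(X)$.

\begin{lemma}\label{lem:tree}
Let $G$ act on a rooted tree with at most $q$ children per node. Let $\varphi:G\to\Alt(X)$ be onto, with $|X|\ge t$. Then the pointwise stabilizer of the unaffected nodes maps onto $\Alt(X)$.
\end{lemma}
\begin{proof}
Let $N$ be minimal among the normal subgroups of $G$ that map onto $\Alt(X)$. Suppose $N$ moves an unaffected node, and take one of least depth. Its parent is unaffected and hence fixed, so its $N$-orbit $O$ has size at most $q$.

For $y\in O$ we have $N_y\trianglelefteq G_y$. So $\varphi(N_y)$ is normal in $\Alt(X)$ of index at most $q$, and equals $\Alt(X)$. By (G2), $\varphi|_N$ cannot factor through the action on $O$. Therefore $N_{(O)}$ maps onto $\Alt(X)$, as do its $G$-conjugates. If two normal subgroups of $N$ map onto $\Alt(X)$, so does their commutator, and hence their intersection. Thus the intersection of the conjugates of $N_{(O)}$ contradicts the minimality of $N$.
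\end{proof}

\begin{lemma}\label{lem:split}
In the setting of Lemma~\ref{lem:tree}, let $|X|\ge2t$, let $x$ be a node with $\varphi(G_x)=\Alt(X-a)$, and let $K\le\ker\varphi$. There are a set $X'\ni a$ of $|X|-2$ points and a subgroup $K'\le G$ with the following property. The orbit $K'x$ can be identified with $X'\times Kx$, and $K'$ induces on it the direct product of $\Alt(X')$ and the group induced by $K$ on $Kx$. Here $(a,y)=y$, and $\gamma x$ has first coordinate $\varphi(\gamma)a$.
\end{lemma}
\begin{proof}
The orbit $Gx$ splits into fibers $B_b=\{\gamma x:\varphi(\gamma)a=b\}$. We work with the action on $Gx$. Let $T\subseteq X$ with $|T|\ge t$. By Lemma~\ref{lem:tree} applied to $\varphi^{-1}(\Alt(T))$, every element of $\Alt(T)$ has a preimage fixing the fibers outside $T$ pointwise.

Take $T,T'$ of size $t$ meeting in a single point $1$. Take such preimages $\alpha$ for $T$ and $\beta$ for $T'$, sending $1$ to other points $2\in T$ and $3\in T'$. Let $\tau$ be the involution exchanging $y$ and $\alpha y$ for all $y\in B_1$. It agrees with $\alpha$ on the fibers of $T'$, so
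\[
\alpha\beta\alpha^{-1}\beta^{-1}=\tau\cdot\beta\tau\beta^{-1}.
\]
This element is a product of $3$-cycles on the triples $\{y,\alpha y,\beta y\}$, $y\in B_1$. For each $b\ne1,2$, conjugate it by an element that fixes $B_1\cup B_2$ pointwise and maps $B_3$ to $B_b$. Use the conjugate to identify $B_b$ with $B_1$. The cycles $(1\,2\,b)$ generate $\Alt(X)$. So we may write $Gx=X\times B_a$ in such a way that $G$ induces all of $\Alt(X)\times1$.

Choose $j,j'\ne a$ and put $X'=X\setminus\{j,j'\}$. An element $\nu\in K$ acts on the fibers with components $\nu_b$. For $b\in X'-a$ let $\sigma=(a\,b\,j)$. Then $\sigma\nu\sigma^{-1}\nu^{-1}$ is trivial outside the fibers $a,b,j$ and has component $\nu_a\nu_b^{-1}$ at $b$. Its conjugate by $(a\,j\,j')$ has the same component at $b$ and is trivial outside $b,j,j'$. Multiplying $\nu$ on the left by all these conjugates gives an element with component $\nu_a$ throughout $X'$. Let $K'$ be generated by preimages of these elements and of $\Alt(X')\times1$.
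\end{proof}

\begin{lemma}\label{lem:chain}
Let $v$ be relevant and let $G_1,\dots,G_h\le\Gamma=\Aut(f)$. Let $\varphi_i:G_i\to\Alt(X_i)$ be onto, with $m_i=|X_i|\ge3$. Suppose that $G_{i+1}\le\ker\varphi_i$ and that $\varphi_i((G_i)_v)$ fixes a point $a_i$. Then $\prod m_i!\le d^{O(d)}$.
\end{lemma}
\begin{proof}
For any $\Delta\le\Gamma$, multiplying indices along the chain gives
\begin{equation}\label{eq:index}
\prod_i|\Alt(X_i):\varphi_i(\Delta\cap G_i)|\le|\Gamma:\Delta|.
\end{equation}
Fix a monomial $S\ni v$. We discard three kinds of indices.

First take $\Delta=\Gamma_v$. This gives $\prod m_i\le M$. The indices with $m_i\le3t$ thus contribute at most $M^{3t}=d^{O(d)}$.

Next take $\Delta=\Gamma_S$, of index at most $M$. The indices whose factor in \eqref{eq:index} is at least $2^{m_i/4}$ have $\sum m_i\le12d$, and contribute at most $(12d)!$. For every remaining $i$, (G3) gives $X_i'$ with $|X_i'|>3m_i/4$ and $\Alt(X_i')\le\varphi_i(\Gamma_S\cap G_i)$.

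Finally take $\Delta=\Gamma_{(S)}$, of index at most $Md!$. It is normal in $\Gamma_S$, so $\varphi_i(\Delta\cap G_i)$ either contains $\Alt(X_i')$ or meets it trivially. In the second case the factor in \eqref{eq:index} is at least $|\Alt(X_i')|\ge\sqrt{m_i!}$. Such indices contribute at most $(Md!)^2$.

For the indices that are left, replace $X_i$ by $X_i'+a_i$ and $G_i$ by the preimage of its alternating group. Let $x$ be the ordering of $S$ from Lemma~\ref{lem:small}, a node of the tree of $S$. Now $\varphi_i((G_i)_x)=\Alt(X_i-a_i)$. Apply Lemma~\ref{lem:split} from the last index to the first, starting with $K=1$. We obtain a subgroup that acts on the orbit of $x$ as $A=\prod\Alt(X_i'')$ acts on $\prod X_i''$. Here $m_i!\le(|X_i''|!)^2$.

Set to zero all variables that occur in no tuple of this orbit. The group $A$ acts on the other variables and preserves the restriction. The monomial $S$ survives, so $v$ is still relevant. The stabilizer of any $u\in S$ contains $\prod\Alt(X_i''-a_i)$. If it moves $a_i$, it contains two point stabilizers of the $i$th factor, and hence that whole factor. So every orbit has product form. Every factor moves $v$, because $\varphi_i((G_i)_v)$ fixes $a_i$. Lemma~\ref{lem:product} completes the proof.
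\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:cheap}]
Let $H\le\Aut(f)$ and consider a maximal chain of blocks ending at $\{v\}$. Its level groups have degrees $b_i$ with $\prod b_i\le M$. The cost is $\prod|K_i:K_{i+1}|$. Since $K_i\trianglelefteq H_{B_i}$, the group $K_i/K_{i+1}$ is normal in the level group. By (G1), either it has order $b_i^{O(\log d)}$, or it contains a Cameron socle $\Alt(m)^j$ with index $b_i^{O(\log d)}$. These bounds multiply to $M^{O(\log d)}=d^{O(d)}$. It remains to bound the product of the orders of the socles.

The child $B_{i+1}$ determines an $\ell$-set for each factor of such a socle. Let $X$ consist of one point $a$ of this set and all points outside it. Then $|X|>m/2$, so $m!\le(|X|!)^{O(1)}$. Take the preimage in $K_i$ of the product of $\Alt(X)$ with the later factors, together with its projection onto $\Alt(X)$. The stabilizer of $v$ fixes $a$. Listed by level and then by factor, these groups satisfy the hypotheses of Lemma~\ref{lem:chain}. This proves the first claim.

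Applying that claim to $H_{B_i}$ shows that every level group has order $d^{O(d)}$. So does every simple section, which proves the second claim.
\end{proof}

\section{Computing the SBI Invariant}
\begin{theorem}\label{thm:main}
A Boolean function $f$ of degree at most $d$, given as a polynomial in its relevant variables, can be canonized deterministically in time $d^{O(d)}$. The algorithm returns an isomorphic copy $f^*$ that depends only on the isomorphism class of $f$, and the coset of all isomorphisms from $f$ to $f^*$.
\end{theorem}

A Fourier expansion or a decision tree of depth $d$ can be converted to this input form in time $2^{O(d)}$. Irrelevant variables only need to be counted.

Theorem~\ref{thm:cheap} cannot be applied directly, since $\Aut(f)$ is what we are trying to find. We work upward through a recursion whose intermediate objects are all Boolean functions of degree at most $d$. Each group that we compute is then cheap with the same absolute constants, so losses do not compound.

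\subsection{Labeling Cosets}
We use the framework of \cite{bl,sw}. A \emph{labeling coset} of $\Omega$ is a set $\Lambda=H\lambda$, where $\lambda$ maps $\Omega$ bijectively to a set of integers and $H$ permutes these integers. Its \emph{group} is $\lambda^{-1}H\lambda$. Cosets are stored by generators.

All our procedures are \emph{equivariant}: renaming the input renames the output. Choices that concern only the labels, such as a maximal forest of $H$, are made deterministically from a canonical generating set of $H$ \cite[Sec.~9]{sw}. To \emph{canonize} a structure $\mathcal S$ \emph{within} $\Lambda$ is to select equivariantly one image $\lambda(\mathcal S)$, with $\lambda\in\Lambda$, and return all members of $\Lambda$ that produce it.

Suppose we have canonized $(\mathcal S,u)$ within $\Lambda$ for all $u$ in a nonempty set determined by $(\mathcal S,\Lambda)$. We can then \emph{forget} $u$, by taking the union of the cosets that give the lexicographically least image of $\mathcal S$. Any two labelings in this union differ by an automorphism of $(\mathcal S,\Lambda)$, and by equivariance the union is closed under these automorphisms. So it canonizes $\mathcal S$.

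\begin{lemma}\label{lem:tools}
For labeling cosets on at most $n$ points with $\kappa$-cheap groups, the following take time $(\kappa ns)^{O(1)}$.
\begin{enumerate}
\item[(a)] \emph{Merging} cosets $\Lambda_0$ of $\Omega_0$ and $\Lambda_1$ of $\Omega_1$. The result is a labeling coset of $\Omega_0\cup\Omega_1$ whose members extend members of $\Lambda_0$. Its group consists of the permutations that restrict to elements of both groups.
\item[(b)] Canonizing a subset, or a multilinear polynomial of description size $s$, within a coset $\Lambda$.
\end{enumerate}
\end{lemma}
\begin{proof}
Strings, and hence subsets, are handled by the recursion of \cite{bl} on a maximal forest. At a block $B$, split the current coset into cosets of the subgroup fixing all children of $B$. In each one, process the children in order. Return the union of the results that give the least string on $B$. The current group at $B_i$ lies in $K_i$, so each block is visited at most $\kappa$ times.

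For (a), canonize $\{(\omega,\omega):\omega\in\Omega_0\cap\Omega_1\}$ as a subset of $\Omega_0\times\Omega_1$ within $\Lambda_0\times\Lambda_1$. Descending in the first coordinate and then in the second has cost at most $\kappa^2$. Label $\Omega_0$ by the first component. Give the other points the next integers, in the order of the second component.

For (b), order the labels depth-first in the forest. Call $F\subseteq\Omega$ a \emph{tail} if some member of $\Lambda$ maps it to a final segment. A final segment is a union of whole trees and of children of the blocks on one path. So there are at most $\kappa$ tails of each size.

For a tail $F$ and $T\subseteq\Omega\setminus F$, put $p_{F,T}=\sum_{R\subseteq F}c_{T\cup R}\prod_{u\in R}x_u$, where the $c_S$ are the given coefficients. For each $F$, at most $s$ of these are nonzero. We canonize $(F,p_{F,T})$ by induction on $|F|$. If $F=\emptyset$ or $p_{F,T}=0$, only the set $F$ needs to be canonized. Otherwise consider each $u\in F$ for which $F-u$ is a tail. We have
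\[
p_{F,T}=p_{F-u,T}+x_u\,p_{F-u,T+u}.
\]
So merging the cosets of these two polynomials, and then canonizing $\{u\}$, canonizes $(F,p_{F,T},u)$. Now forget $u$.
\end{proof}

On a set of size at most $q$ we can dispense with cheapness. Consider a rooted tree whose leaves each carry a string, called the \emph{code}, and a labeling coset of a set $Q$. A permutation of $Q$ is an \emph{isomorphism} between two leaves if their codes agree and it carries one coset to the other. It is an isomorphism between two inner nodes if, for some perfect matching of their children, it is an isomorphism of every matched pair.

\begin{lemma}\label{lem:agg}
Suppose $|Q|\le q$, and the tree has $d^{O(d)}$ nodes with $d^{O(1)}$ children each and codes of length $d^{O(d)}$. In time $d^{O(d)}$ we can equivariantly compute a labeling coset of $Q$ whose group is the automorphism group of the root.
\end{lemma}
\begin{proof}
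Working upward, we give each node a code and a coset so that its isomorphisms are described as for leaves. Every code records whether the node is a leaf, and includes a canonical description of the coset's group on the labels.

Let a node have the set of children $D$. Label $D\times Q$ by sorting $D$ according to the codes, breaking ties in all ways, and labeling each $\{c\}\times Q$ by any member of the coset of $c$. These labelings form a coset. Within it, use (G4) to canonize the relation of having equal second coordinates. The new code is the sorted list of codes together with the image of this relation. The new coset consists of the labelings induced on the first copy of $Q$.

A bijection preserves the relation exactly when it acts by the same permutation on every copy of $Q$. This gives correctness. Each node needs $2^{(\log d)^{O(1)}}$ time for (G4).
\end{proof}

\subsection{The Recursion}
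A \emph{state} is a pair $(g,e)$, where $0\le e\le d$ and every variable of the Boolean function $g$ lies in a monomial of size at most $e$. We start from $(f,d)$. The budget $e$ will keep the number of states small.

For nonconstant $g$, we choose a set $Q$ meeting all monomials of largest size, as follows. Repeatedly add all variables that occur in at least a $1/(2d^3)$ fraction of those largest monomials not yet met. By (B2) there is such a variable, and by counting there are at most $2d^4$. By (B1) the process stops after $O(d^4)$ rounds. So $|Q|\le q$, and the choice is equivariant. Fixing $Q$ in any way lowers the degree.

Let $F,T\subseteq Q$ be disjoint, with $|T|\le e$. Set $T$ to one and $Q\setminus(F\cup T)$ to zero. Let $L(F,T)$ be the set of variables outside $Q$ that lie in a monomial of this restriction of size at most $e-|T|$. Set the other variables outside $Q$ to zero. This leaves a Boolean function $g[F,T]$ on $F\cup L(F,T)$, in which all of $L(F,T)$ is relevant. Note that $g[Q,\emptyset]=g$.

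For $u\in F$ and $|T|<e$, we claim that
\begin{equation}\label{eq:cover}
L(F,T)=L(F-u,T)\cup L(F-u,T+u).
\end{equation}
Let a set $R\not\ni u$ have coefficients $\alpha$ and $\beta$ in the restrictions with $u=0$ and $u=1$. Before $u$ is fixed, $R$ and $R+u$ have coefficients $\alpha$ and $\beta-\alpha$. If $|R|=e-|T|$, then $R$ contributes to each side exactly when $\alpha\ne0$. If $R$ is smaller, it contributes exactly when $(\alpha,\beta)\ne(0,0)$. This proves \eqref{eq:cover}. It follows that $g[F-u,T]$ and $g[F-u,T+u]$ are determined by $g[F,T]$, $F$, $u$ and the number $e-|T|$.

The \emph{successors} of $(g,e)$ are the states $(g[\emptyset,T],e-|T|)$. In the next two lemmas, assume that all successors have been canonized.

\begin{lemma}\label{lem:sweep}
Let $Y\subseteq Q$ and let $\Lambda$ be a labeling coset of $Y$ with a $d^{O(d)}$-cheap group. In time $d^{O(d)}$ we can canonize $g[Y,\emptyset]$ within the coset of all labelings that extend a member of $\Lambda$ by the next integers.
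\end{lemma}
\begin{proof}
For each tail $F$ of $\Lambda$ and each $T\subseteq Y\setminus F$ with $|T|\le e$, we canonize $(F,g[F,T])$ within the extensions of $\Lambda$ to $Y\cup L(F,T)$. There are $d^{O(d)}$ such pairs.

If $F=\emptyset$, take the product of $\Lambda$ with the coset of the successor. If $|T|=e$, then $L(F,T)$ is empty and Lemma~\ref{lem:tools}(b) applies.

Otherwise, consider each $u\in F$ for which $F-u$ is a tail. Merge the cosets for $(F-u,T)$ and $(F-u,T+u)$. By \eqref{eq:cover}, the merged coset labels $Y\cup L(F,T)$, and its group contains all automorphisms of $(\Lambda,F,g[F,T],u)$. Within it, canonize $\{u\}$ and then the polynomial $g[F,T]$. Finally forget $u$.

Each group used here acts on $Y$ as a subgroup of the group of $\Lambda$. On every other orbit it acts by automorphisms of some Boolean function $g[F',T']$, for which the variables of that orbit are relevant. By Theorem~\ref{thm:cheap}, all these groups are $d^{O(d)}$-cheap with one common constant. Lemma~\ref{lem:tools} gives the time bound.
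\end{proof}

It remains to supply a cheap coset on all of $Q$. The idea is that an expensive group must violate Theorem~\ref{thm:cheap} on some test set that Lemma~\ref{lem:sweep} can handle.

\begin{lemma}\label{lem:tame}
In time $d^{O(d)}$ we can equivariantly compute from $(g,e)$ a labeling coset of $Q$ with a $d^{O(d)}$-cheap group.
\end{lemma}
\begin{proof}
Choose $m_0=O(d)$, with $m_0>\max\{d,4\}$, satisfying two conditions. First, Theorem~\ref{thm:cheap} excludes $\Alt(m_0)$ as a section. Second, $|\Alt(m_0)|$ exceeds both the order bound in (G1) and the index bound for Cameron socles, for all degrees up to $M$.

Call a group \emph{tame} if it has no section $\Alt(2m_0)$. Tameness is preserved by subgroups, quotients and extensions. A primitive group as in (G1), of degree at most $M$, fails to be tame exactly when it is a Cameron group with $m\ge2m_0$. In a tame group on at most $q$ points, a level group of degree $b$ has order $b^{O(d)}$, by (G1) and the inequality $(m!)^j\le b^m$. So such a group is $d^{O(d)}$-cheap, and it suffices to reach a tame group.

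A \emph{trace} is a set $S\cap Q$, where $S$ is a monomial of $g$ of size at most $e$. There are at most $M$ traces, and they cover $Q$. Form the prefix tree of all orderings of traces, with a separate leaf for each ordering. Give the leaf the length of its ordering as a code, and the coset of labelings that begin with this ordering. Lemma~\ref{lem:agg} yields a coset $\Lambda=H\lambda$ whose group is the stabilizer of the family of traces. We show how to shrink the group whenever it is not tame. This can happen at most $\log_2(q!)$ times.

\emph{Choosing a test set.} Transport the traces to the labels by $\lambda$. The resulting family does not depend on $\lambda\in\Lambda$. The kernel of the action of $H$ on it has orbits of size at most $d$, and so is tame. Hence some level group in a maximal forest on the traces is not tame. Take a lowest such level, at a block $B$, and a trace $P\in B$.

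This level group is a Cameron group with $2m_0\le m\le q$ and $j=O(d)$. The child containing $P$ has an $\ell$-set as its first coordinate. Choose a set $X$ of $m_0$ points in the first copy of $[m]$, exactly one of which lies in this $\ell$-set. Moving that point through $X$ gives $m_0$ children of $B$. Let $\mathcal W$ be the set of traces in these children, and let $Y=\bigcup\mathcal W$.

The preimage of $\Alt(X)$ in $H_B$ stabilizes $Y$ and induces $\Alt(X)$ on these children. Thus $\Alt(m_0)$ is a section of the group that $H_Y$ induces on $Y$.

Fix the elements of $P$ one at a time. The resulting group lies in $H_B$, and so acts on the $j$ copies of $[m]$. Next fix the points of $X$ one at a time. This gives a chain $H=J_0\ge\dots\ge J_r=J$ with $r=O(d)$ and successive indices $d^{O(1)}$. The group $J$ fixes each of the $m_0$ children. All lower levels are tame, so $J$ acts tamely on $\mathcal W$. The kernel of this action has orbits of size at most $d$ on $Y$, so $J$ also acts tamely on $Y$.

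\emph{Refining the coset.} The cosets $J_i\mu\subseteq\Lambda$ form a tree with $d^{O(d)}$ nodes. At a leaf $J\mu$, apply Lemma~\ref{lem:sweep} to the set $\mu^{-1}Y$ and the restriction of $J\mu$ to it. The code of the leaf is the resulting polynomial. Its coset consists of the members of $J\mu$ that agree on $\mu^{-1}Y$ with a returned labeling. Lemma~\ref{lem:agg} gives a new labeling coset of $Q$. Its group is contained in the old one, since all leaf cosets lie in $\Lambda$.

Suppose the two groups were equal, and put $Y'=\lambda^{-1}Y$. Every element of $\lambda^{-1}H_Y\lambda$ would be an isomorphism from the leaf $J\lambda$ to a leaf with the same test set $Y'$. Its restriction to $Y'$ would therefore extend to an automorphism of $g[Y',\emptyset]$. Every variable in $Y'$ is relevant to this function, because $Y'$ is a union of traces. So $\Alt(m_0)$ would be a section of $\Aut(g[Y',\emptyset])$, contrary to Theorem~\ref{thm:cheap}.
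\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
A constant state has no variables and needs no work. At any other state $(g,e)$, canonize the successors, compute $\Lambda$ by Lemma~\ref{lem:tame}, and apply Lemma~\ref{lem:sweep} with $Y=Q$. By equivariance, the resulting image depends only on $e$ and the isomorphism class of $g$. Also $\Aut(g)$ preserves $\Lambda$, so the returned coset contains every isomorphism onto that image.

The degree falls at each level of the recursion, so its depth is at most $d$. Along a branch, the chosen sets $T$ have total size at most $d$, and each is drawn from at most $q$ variables. There are thus at most $(d+1)(dq+1)^d$ states. Each takes time $d^{O(d)}$.
\end{proof}

\section{Application to Fair Graph Learning}
Function-level expressivity in \cite{pal} requires different outputs on non-isomorphic subpopulation functions. By Theorem~\ref{thm:wl}, a $k$-GNN reading the incidence graph needs $k=\Omega(2^d)$ for this, and so a doubly exponential number of tuples. A preprocessing step achieves it much faster.

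\begin{corollary}
For subpopulation functions of degree at most $d$ on a set $V$, one can compute node features in time $d^{O(d)}|V|^{O(1)}$ such that $(f,v)$ and $(f',v')$ receive the same feature exactly when an isomorphism from $f$ to $f'$ maps $v$ to $v'$.
\end{corollary}
\begin{proof}
Let $f^*$ and $\Lambda$ be the output of Theorem~\ref{thm:main}. Give a relevant node $v$ the feature $(f^*,\min_{\lambda\in\Lambda}\lambda(v))$, where labels are positive, and give an irrelevant node $(f^*,0)$. The sets $\{\lambda(v):\lambda\in\Lambda\}$ are the orbits of $\Aut(f^*)$.
\end{proof}

These features describe the subpopulations completely. They make no claim about the edges of an underlying graph.

The other two measures in \cite{pal} behave differently. The function $f_G$ defined there accepts exactly the edges of an $n$-node graph $G$. It has a depth-two circuit of size $O(n^2)$ and total influence at most $n^32^{-n}$. So SBI remains as hard as graph isomorphism under both restrictions together. In contrast, a polynomial-time reduction from graph isomorphism to SBI at degree $O(\log n)$ would solve graph isomorphism in time $n^{O(\log\log n)}$.

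\section{Conclusion}
We showed that Boolean functions of Fourier degree $d$ can be canonized in time $2^{O(d\log d)}$, although their WL dimension is $\Theta(2^d)$. The bounds on the WL dimension and on the symmetry groups are sharp. We have not removed the factor $\log d$ from the exponent of the running time. An algorithm running in time $2^{O(d)}$ would be optimal and would contain the truth-table results of \cite{luks99,sw} as the case $d=n$.

\end{document}
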